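# ITERATED LOGARITHMS IN PLACE OF PARTIAL CALMNESS FOR BILEVEL OPTIMAL CONTROL PROBLEMS WITH LINEAR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palagachev and Gerdts derived necessary conditions for a class of bilevel optimal control problems under partial calmness. We ask how much of this hypothesis holds automatically at global solutions. We assume linear time-invariant dynamics, compact convex semialgebraic control sets, analytic terminal data and a normal lower level. For all $k,m\ge1$ we construct a polynomial problem with $3k+2$ lower level states and $m$ upper level states in which a tolerance $\varepsilon$ in the value function constraint lowers the optimal value by $(1+o(1))/\log\cdots\log(1/\varepsilon)$, with $km$ logarithms. In particular, no power of this constraint is an exact penalty. Conversely, with $n$ lower level and $m$ upper level states, an exact penalty with fewer than $n(m+1)$ logarithms always exists. For $n\ge5$ the worst-case number of logarithms is therefore of order $nm$. If the lower level is convex, no logarithm is needed.

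*2020 Mathematics Subject Classification.* 49K15, 91A65, 90C31, 03C64.

*Key words and phrases.* Bilevel optimal control, value function, partial calmness, exact penalty, Hardy field.

## 1. Introduction

We study the bilevel optimal control problems of Palagachev and Gerdts [23] in the case where both levels have linear time-invariant dynamics. The final time $T$ is fixed.

**Problem 1.1** (ULP). *Minimize $\Phi(x(T),y(T))$ subject to*
$$\dot y=A_1x+A_2y+B_1v,\qquad v(t)\in V,\qquad y(0)=y_0,\qquad (x,u)\text{ solves LLP}(y(T)).$$

**Problem 1.2** (LLP($y$)). *Minimize $\varphi(x(T))$ subject to*
$$\dot x=Ax+Bu,\qquad u(t)\in U,\qquad x(0)=x_0,\qquad \psi(x(T),y)=0.$$

Write the joint system for $z=(x,y)\in\mathbb R^{n_x+n_y}$ as $\dot z=\mathbf Az+\mathbf B(u,v)$. Let $\mathcal R$ be its reachable set at time $T$. The projection $R$ of $\mathcal R$ to $\mathbb R^{n_x}$ is the reachable set of the lower level. We define the value function, the admissible terminal states and the gap by
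$$\mathcal V(y):=\inf\{\varphi(x')\mid x'\in R,\ \psi(x',y)=0\},\tag{1.1}$$
$$Z:=\{z\in\mathcal R\mid\psi(z)=0\},\qquad G(x,y):=\varphi(x)-\mathcal V(y).$$
Then $G\ge0$ on $Z$, and ULP amounts to minimizing $\Phi$ over $\{z\in Z\mid G(z)\le0\}$. Let $\Phi^*$ be the optimal value.

The necessary conditions of [23, Theorem 3.3] assume *partial calmness*, a notion of Ye and Zhu [26]. At a global solution, in the form used in [23, (3.15)], it says that $\Phi+\mu G\ge\Phi^*$ on $Z$ for some $\mu\ge0$. This condition is known to be restrictive, see [16, 20] and, for control problems, [21]. In finite dimensions there is a general substitute. For continuous subanalytic data on compact sets, the Łojasiewicz inequality makes some power of the constraint violation an exact penalty [19]. A tiny lower level error can still have a large effect in high dimension [5], and with $C^\infty$ data essentially arbitrary behaviour occurs [6].

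Reachable sets and value functions of analytic control problems need not be subanalytic [18], and exponentially small terms occur in sub-Riemannian geometry [1]. Logarithmic error bounds are known for the exponential cone [17], where the exponential is part of the data. We show that linear systems with polynomial data produce iterated logarithms of every depth, and we determine the possible depth up to a constant factor.

Throughout, $N_C(x)$ is the normal cone of a convex set $C$, and we assume the following.

- $(H_1)$ $\Phi$, $\varphi$ and $\psi$ are real analytic.
- $(H_2)$ $U$ and $V$ are compact, convex and semialgebraic, and ULP has a feasible point.
- $(H_3)$ If $(x,y)\in Z$, $x'$ solves (1.1) and $-\nabla_x\psi(x',y)^\top\sigma\in N_R(x')$, then $\sigma=0$.

For a linear system, the minimum condition with adjoint $\lambda$ is equivalent to $-\lambda(T)\in N_R(x(T))$. Hence $(H_3)$ says that lower level solutions have no abnormal multipliers, as is assumed in [23, Theorem 2.2].

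We use that theorem with the minimum condition retained, see [24, Theorems 6.14, 9.13 and 10.13]. It gives that $\mathcal V$ is locally Lipschitz near the $y$-projection of $Z$. There, each element of the Clarke subdifferential $\partial\mathcal V(y)$ is a convex combination of vectors $\nabla_y\psi(x',y)^\top\sigma$ with
$$x'\text{ solves (1.1)},\qquad -\nabla\varphi(x')-\nabla_x\psi(x',y)^\top\sigma\in N_R(x').\tag{1.2}$$
Here we use that, by compactness, normality persists near this projection and the multipliers $\sigma$ are uniformly bounded. In particular, $G$ is continuous on the compact set $Z$, and $\Phi^*$ is attained.

Let $L(\varepsilon):=1/\log(1+1/\varepsilon)$ and $L(0):=0$. Let $L_j$ and $\log_j$ be the $j$-fold iterates of $L$ and $\log$, the identity for $j=0$. Then $L_j(\varepsilon)\sim1/\log_j(1/\varepsilon)$ as $\varepsilon\downarrow0$.

**Definition 1.3.** The *logarithmic order* of ULP is the least $j\ge0$ for which there are $\mu,\alpha>0$ with
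$$\Phi(z)+\mu L_j(G(z))^\alpha\ge\Phi^*\qquad\forall\,z\in Z.\tag{1.3}$$

Partial calmness is the case $j=0$, $\alpha=1$. Since $\Phi$ is bounded on $Z$, (1.3) holds for some $\mu$ if and only if
$$\delta(\varepsilon):=\Phi^*-\min\{\Phi(z)\mid z\in Z,\ G(z)\le\varepsilon\}$$
is $O(L_j(\varepsilon)^\alpha)$. The number $\delta(\varepsilon)$ is the error made when $\mathcal V$ is replaced by $\mathcal V+\varepsilon$. It therefore also limits the use of a numerically computed value function, proposed in [23, Section 5].

**Definition 1.4.** ULP is of *type $k$* if $V$ is a polytope, $U$ is the product of a polytope and $k$ Euclidean balls, and $\mathbf A^2\mathbf B_i=0$ for the block $\mathbf B_i$ of $\mathbf B$ that belongs to each ball.

The model case is a lower level with $k$ point masses whose accelerations are bounded in the Euclidean norm. Under $(H_1)$–$(H_3)$, Theorems 2.2, 3.3 and 3.5 give the following bounds on the largest possible logarithmic order.

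| Class of problems | At least | At most |
|---|---|---|
| given $n_x\ge5$ and $n_y$ | $\lfloor (n_x-2)/3\rfloor\, n_y$ | $n_x(n_y+1)-1$ |
| type $k$, given $n_y$ | $kn_y$ | $k(n_y+1)$ |
| $\varphi$ convex, $\psi$ affine in $x$ | $0$ | $0$ |

That the order is finite can be deduced from [9] and the exponential boundedness of $\mathbb R_{\mathrm{an},\exp}$ [13], but this gives no bound in terms of the dimensions. Type $0$ is the classical subanalytic case. Our contributions are the examples, the count of the logarithms, and the convex case beyond subanalyticity. The factor $n_y$ reflects the convex hull in the formula of [23] for $\partial\mathcal V$: up to $n_y$ competing lower level solutions each contribute their own logarithms.

## 2. Flatness of the value function

Let $E(s):=1/(e^{1/s}-1)$ and $E(0):=0$. This is the inverse of $L$, and $E(s)\le s$. Let $E_j$ be its $j$-fold iterate.

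Our building block is the minimization behind the energy gap of Bardeen, Cooper and Schrieffer [4], in the pseudospin form of Anderson [2]. We read it as a control problem.

**Lemma 2.1.** *For $s\ge0$, the minimum of*
$$\int_0^1t\,(1+u_1(t))\,dt-s\Big(\int_0^1u_2(t)\,dt\Big)^2$$
*over measurable $u$ with values in the closed unit disc is $-E(s)$.*

*Proof.* The case $s=0$ is clear. For $s>0$ we use $-sc^2=\min_d\{d^2/(4s)-dc\}$ and minimize pointwise in $u$. The required minimum becomes
$$\min_{d\ge0}\Big\{\frac{d^2}{4s}-\beta(d)\Big\},\qquad \beta(d):=\int_0^1\big(\sqrt{t^2+d^2}-t\big)\,dt.\tag{2.1}$$
For $d>0$ we have
$$\beta(d)=\tfrac12\big(\sqrt{1+d^2}-1+d^2\operatorname{arsinh}(1/d)\big),\qquad\beta'(d)=d\operatorname{arsinh}(1/d).$$
The function in (2.1) thus decreases up to $d=1/\sinh(1/(2s))$ and increases afterwards. Its minimum is $-\frac12\big(\coth(1/(2s))-1\big)=-E(s)$. □

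Fix $k,m\ge1$ and let $T=1$. The lower level has the states $(a_i,b_i,c_i)$ for $i=1,\dots,k$, together with $w$ and $r$. Its dynamics are
$$\dot a_i=b_i,\qquad \dot b_i^2+\dot c_i^2\le1,\qquad|\dot w|\le1,\qquad|\dot r|\le M,\tag{2.2}$$
where $\dot b_i,\dot c_i,\dot w,\dot r$ are the controls and $M$ is chosen below. We set $a_i(0)=\frac12$, and all other initial values are zero. The upper level is
$$\dot y=v\in[0,\tfrac12]^m,\qquad y(0)=0.\tag{2.3}$$

Define polynomials by
$$Q_0(x,s):=-s,\qquad Q_i(x,s):=a_i+c_i^2\,Q_{i-1}(x,s)\quad(i=1,\dots,k).$$
Let $w_0,\dots,w_m$ be the zeros of the Chebyshev polynomial $\mathcal T$ of degree $m+1$. Fejér's polynomials
$$\frac{(1-ww_j)\,\mathcal T(w)^2}{(m+1)^2(w-w_j)^2},\qquad j=0,\dots,m,$$
are nonnegative on $[-1,1]$ and sum to one. The $j$-th of them equals one at $w_j$ and zero at the other nodes [14]. Let $\ell_j$ be its square, and put $\ell:=\ell_1+\dots+\ell_m$. Then $0\le\ell\le1$ on $[-1,1]$ and $\ell(w_0)=0$.

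With the convention $y_{m+1}:=0$, we set
$$P(x,y):=\sum_{j=1}^m\ell_j(w)\big(y_{j+1}+Q_k(x,y_j)\big),$$
$$\varphi(x):=r,\qquad\psi(x,y):=r+y_1-P(x,y),\qquad\Phi(x,y):=\ell(w)-y_1.\tag{2.4}$$
Since $P$ does not depend on $r$, we can choose $M$ larger than the maximum of $|P(x,y)-y_1|$ over $x\in R$ and $y\in[-1,1]^m$.

**Theorem 2.2.** *Problem (2.2)–(2.4) has polynomial data and is of type $k$, with $n_x=3k+2$ and $n_y=m$. It satisfies $(H_1)$–$(H_3)$, the assumptions $(A_1)$–$(A_5)$ of [23], and the hypothesis of [23, Theorem 2.2] at every $y\in[0,\frac12]^m$. Moreover,*
$$L_{km}(\varepsilon)\le\delta(\varepsilon)=(1+o(1))\,L_{km}(\varepsilon)\qquad(\varepsilon\downarrow0).\tag{2.5}$$
*Hence its logarithmic order is $km$. For $j<km$ and all $\mu,\alpha>0$, inequality (1.3) fails along processes whose controls converge uniformly to those of a global solution.*

*Proof.* The dynamics are linear with $\mathbf A^2=0$, and the control sets are products of discs and intervals. This gives the type and $(A_1)$–$(A_4)$. The rank condition $(A_5)$ holds since
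$$\partial\psi/\partial y_1=1+\ell_1(w)\,c_1^2\cdots c_k^2\ge1.$$

Let $y\in[-1,1]^m$. Every feasible trajectory of LLP($y$) has $|r(1)|<M$. For multipliers $(\lambda_0,\lambda,\sigma)$, the adjoint of $r$ is the constant $\lambda_0+\sigma$. If it were nonzero, the minimum condition would give $|r(1)|=M$. Thus $\sigma=-\lambda_0$, and $\lambda_0=0$ forces all multipliers to vanish. This proves $(H_3)$ and the hypothesis of [23, Theorem 2.2].

Next we compute $\mathcal V$. We have $a_i(1)=\int_0^1(1-t)(1+\dot b_i)\,dt$ and $c_i(1)=\int_0^1\dot c_i\,dt$. After a reversal of time, Lemma 2.1 shows that the minimum of $a_i-sc_i^2$ over $R$ is $-E(s)$ for $s\ge0$. The $k$ blocks are controlled independently and $c_i^2\ge0$. Induction on $i$ therefore gives
$$\min_{x\in R}Q_k(x,s)=-E_k(s)\qquad(s\ge0).$$

For $y\in[0,\frac12]^m$ put
$$\gamma(y):=\max_{1\le j\le m}\big(E_k(y_j)-y_{j+1}\big).$$
The term $j=m$ shows that $\gamma\ge0$. Going through $j=m,\dots,1$, we see that $\gamma(y)=0$ only for $y=0$. On $R$ we have $P\ge-\ell(w)\gamma(y)\ge-\gamma(y)$, and the value $-\gamma(y)$ is attained with $w=w_j$ for a maximizing index $j$. Hence
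$$\mathcal V(y)=-y_1-\gamma(y),\qquad G=P+\gamma(y)\ge(1-\ell(w))\,\gamma(y)\quad\text{on }Z.\tag{2.6}$$
If $G=0$ and $y\ne0$, then $\ell(w)=1$ and $\Phi\ge\frac12$. If $y=0$, then $\Phi\ge0$.

For $s\in[0,\frac12]$ consider the constant controls
$$\dot b_i=\dot c_i=0,\qquad\dot w=w_0,\qquad\dot r=-s,\qquad v_j=E_{k(j-1)}(s).$$
Their terminal state lies in $Z$ and satisfies
$$P=0,\qquad G=E_{km}(s),\qquad\Phi=-s.\tag{2.7}$$
For $s=0$ this is a global solution, so $\Phi^*=0$. The choice $s=L_{km}(\varepsilon)$ gives the lower bound in (2.5). For $j<km$ we have $L_j(G)^\alpha=E_{km-j}(s)^\alpha=o(s)$, which proves the last assertion of the theorem.

Finally, let $z\in Z$ satisfy $G\le\varepsilon$ and $\Phi<0$. Then $\ell(w)<\frac12$, and (2.6) gives $\gamma(y)\le2\varepsilon$. This means
$$y_j\le L_k(y_{j+1}+2\varepsilon),\qquad j=1,\dots,m.$$
We have $L_k(t)\ge t$. Also, $L_k(t)\sim L_k(t')$ if $t\to0$ and $t/t'$ stays between positive constants. Downward induction on $j$ yields $-\Phi\le y_1\le(1+o(1))L_{km}(\varepsilon)$. □

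**Remark 2.3.** For $k=1$ and $m=2$ there are five lower level states and two upper level states, and $-\frac12\le\Phi\le1$ on $Z$. By (2.7), $\delta(10^{-100})>0.18$.

In general, (2.7) with $s=L_{km}(\mu^{-2})$ shows that the optimal value of the penalized problem [23, (3.15)–(3.20)] lies at least $(1-o(1))/\log_{km}\mu$ below $\Phi^*$ as $\mu\to\infty$.

## 3. Single level penalization

We now prove the upper bounds. *Subanalytic* means globally subanalytic, that is, definable in $\mathbb R_{\mathrm{an}}$. *Definable* means definable in $\mathbb R_{\mathrm{an},\exp}$. Only the restrictions of $\Phi,\varphi,\psi$ to a large box matter, and these are subanalytic. We need four known facts.

**(F1)** Both structures are o-minimal and admit selections definable in the same structure [11, 13]. The germs at $\varepsilon=0^+$ of definable functions form an ordered field $\mathcal H$, closed under $\partial=d/d\varepsilon$. Each germ has a limit in $[-\infty,\infty]$.

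**(F2)** If $f(a,t)$ is subanalytic and integrable in $t$ for each $a$, then $\int_0^Tf(a,t)\,dt$ is *constructible*. This means that it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions [8, 9].

A tuple $f\in\mathcal H^r$ is *dependent* if $f(\varepsilon)$ lies, for small $\varepsilon$, in a subanalytic set of dimension less than $r$. Every tuple is a subanalytic function of a maximal independent subtuple. If $f$ is independent, every subanalytic function on $\mathbb R^r$ is $C^2$ on an open subanalytic set containing $f(\varepsilon)$ for small $\varepsilon$.

**(F3)** If positive germs $f_1,\dots,f_r$ are dependent, then $\prod_if_i^{q_i}$ has a finite positive limit for some integers $q_i$, not all zero. This is the valuation inequality for $\mathbb R_{\mathrm{an}}$ [10, 11].

A *derivation* is a map $D:\mathcal H\to\mathcal H$ such that $D(\Theta(f))=\nabla\Theta(f)\cdot Df$ whenever $\Theta$ is subanalytic and $C^1$ on an open subanalytic set containing $f(\varepsilon)$ for small $\varepsilon$.

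**(F4)** The derivations form a vector space over $\mathcal H$ that is closed under commutators. Their values on an independent tuple can be prescribed freely [15, Section 2].

For the last statement, one extends the tuple to a maximal independent set and defines $D$ by the chain rule. We say that $D$ *respects* a positive germ $g$ if $D(\log g)=Dg/g$. This is automatic if $g$ has a finite positive limit, because the logarithm is subanalytic on compact subintervals of $(0,\infty)$. The derivation $\partial$ respects all positive germs.

### 3.1. Counting the logarithms

The support function of $\mathcal R$ is
$$p\mapsto p\cdot e^{\mathbf AT}(x_0,y_0)+\int_0^T\max_{\omega\in U\times V}p\cdot e^{\mathbf At}\mathbf B\omega\,dt,$$
and that of $R$ is a restriction of it. Both are constructible by (F2). Hence $\mathcal R$, $R$ and $Z$ are definable, and so is $\mathcal V$ on bounded boxes.

For a problem of type $k$, both support functions have the form
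$$\Theta_0(p)+\sum_{i=1}^k\Theta_i(p)\log g_i(p)\tag{3.1}$$
with subanalytic $\Theta_i$ and subanalytic $g_i>0$. Indeed, a ball contributes the elementary integral $\int_0^T|a+tb|\,dt$, with $a,b$ linear in $p$, and this contains one logarithm. For the polytopes, a fixed vertex is maximal on each of boundedly many time intervals, whose endpoints are subanalytic in $p$. Their contribution is therefore subanalytic.

**Lemma 3.1.** *Let $C\subset\mathbb R^d$ be $R$ or $\mathcal R$. Let $x,p\in\mathcal H^d$ satisfy $x\in C$ and $p\in N_C(x)$ for small $\varepsilon$. Then there are at most $d-1$ positive germs such that $p\cdot Dx=0$ for every derivation $D$ that respects them. For type $k$, at most $k$ germs suffice.*

*Proof.* We may assume $p\ne0$ and, after scaling, $|p|=1$. Then $p=\phi(b)$, where $\phi$ is subanalytic and $b$ is an independent tuple of length at most $d-1$. Let $h$ be the support function of $C$. Let $g_1,g_2,\dots$ be the finitely many functions whose logarithms occur in $h$.

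Any $d$ of the germs $g_i(p)$ are dependent. By (F3) we can select at most $d-1$ of them such that each $g_i(p)$ is a product of rational powers of the selected germs and a germ with finite positive limit. A derivation that respects the selected germs then respects all $g_i(p)$. For type $k$ we select instead the $k$ germs given by (3.1). In both cases the chain rule gives
$$D(h(p))=\nabla(h\circ\phi)(b)\cdot Db.$$

For fixed small $\varepsilon$, the function $b'\mapsto h(\phi(b'))-\phi(b')\cdot x(\varepsilon)$ is nonnegative and vanishes at $b(\varepsilon)$. So its gradient vanishes there, and we obtain $D(h(p))=x\cdot Dp$. Applying $D$ to the identity $h(p)=p\cdot x$ now gives $p\cdot Dx=0$. □

Put $\kappa:=n_x-1$ and $\kappa':=n_x+n_y-1$ in the general case, and $\kappa:=\kappa':=k$ for type $k$.

**Lemma 3.2.** *Let $y,\zeta\in\mathcal H^{n_y}$. Suppose that $y$ converges to a point of the $y$-projection of $Z$ and that $\zeta\in\partial\mathcal V(y)$ for small $\varepsilon$. Then there are at most $\kappa n_y$ positive germs such that*
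$$D(\mathcal V(y))=\zeta\cdot Dy$$
*for every derivation $D$ that respects them.*

*Proof.* If $y$ is constant, both sides vanish. Assume that $\partial y\ne0$. By Carathéodory's theorem and definable selection, there are germs $(x_i,\sigma_i)$, $i=0,\dots,n_y$, satisfying (1.2), such that $\zeta$ is a convex combination of the vectors $\zeta_i:=\nabla_y\psi(x_i,y)^\top\sigma_i$.

Apply Lemma 3.1 to $x_i$ and the normal vector in (1.2). This yields at most $\kappa$ germs. If $D$ respects them, then $\mathcal V(y)=\varphi(x_i)$ and $\psi(x_i,y)=0$ give
$$D(\mathcal V(y))=\nabla\varphi(x_i)\cdot Dx_i=-\sigma_i^\top\nabla_x\psi(x_i,y)Dx_i=\zeta_i\cdot Dy.\tag{3.2}$$

For $D=\partial$, equation (3.2) holds for every $i$. So all $\zeta_i$ lie in one affine hyperplane of $\mathcal H^{n_y}$. By Carathéodory's theorem over the ordered field $\mathcal H$, the vector $\zeta$ is a convex combination of at most $n_y$ of them. We keep the germs belonging to these indices and take the same convex combination of (3.2). □

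The next proof combines a commutator argument in the spirit of Ax [3] with Rosenlicht's analysis of Hardy fields of finite rank [25].

**Theorem 3.3.** *Under $(H_1)$–$(H_3)$, the logarithmic order of ULP is at most $n_x(n_y+1)-1$. For a problem of type $k$ it is at most $k(n_y+1)$.*

*Proof.* In both cases the asserted bound is $N:=\kappa n_y+\kappa'$.

*Step 1: an envelope identity.* We relax both terminal constraints and consider
$$\min\{\Phi(z)\mid z\in\mathcal R,\ |\psi(z)|^2\le\varepsilon,\ G(z)\le\varepsilon\}.\tag{3.3}$$
For small $\varepsilon$, the first two constraints confine $z$ to a neighbourhood of $Z$ on which $G$ is locally Lipschitz. So (3.3) has a solution. Write its value as $\Phi^*-\tilde\delta(\varepsilon)$. Then $\tilde\delta\ge\delta$, and $\tilde\delta\to0$ by compactness. We may assume that the germ $\tilde\delta$ is positive.

We apply Clarke's multiplier rule [7, Theorem 6.1.1] and select definably. This gives germs of a solution $z=(x,y)$, of multipliers $\lambda_0,\mu,\nu\ge0$ that are not all zero, and of vectors $\zeta\in\partial\mathcal V(y)$ and $p\in N_{\mathcal R}(z)$, with
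$$p+\lambda_0\nabla\Phi(z)+\nu\nabla|\psi|^2(z)+\mu\,(\nabla\varphi(x),-\zeta)=0.\tag{3.4}$$
Moreover, $\nu=0$ or $|\psi(z)|^2=\varepsilon$, and $\mu=0$ or $G(z)=\varepsilon$.

Let $\mathcal G$ be the set of at most $N$ germs supplied by Lemma 3.1 for $(z,p)$ and by Lemma 3.2 for $(y,\zeta)$. If $D$ respects the elements of $\mathcal G$, the scalar product of (3.4) with $Dz$ gives
$$\lambda_0\,D\tilde\delta=(\mu+\nu)\,D\varepsilon.\tag{3.5}$$
The choice $D=\partial$ shows that $\lambda_0\ne0$.

*Step 2: a small differential field.* Let $\mathcal D$ be the space of derivations that respect the elements of $\mathcal G$ and satisfy $D\varepsilon=0$. Put
$$\mathcal F:=\{f\in\mathcal H\mid Df=0\text{ for all }D\in\mathcal D\}.$$
This is a field. It contains $\varepsilon$, and by (3.5) it contains $\tilde\delta$.

For $D\in\mathcal D$ and $g\in\mathcal G$ we have $[D,\partial]\varepsilon=0$ and
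$$[D,\partial]\log g=D(\partial g/g)-\partial(Dg/g)=([D,\partial]g)/g.$$
Thus $[D,\partial]\in\mathcal D$. For $f\in\mathcal F$ it follows that $D\partial f=[D,\partial]f+\partial Df=0$. So $\mathcal F$ is closed under $\partial$.

Any $N+2$ elements of $\mathcal F$ are dependent. Otherwise (F4) gives $N+2$ derivations, each equal to one on one of these elements and zero on the others. The space $\mathcal D$ is defined by at most $N+1$ homogeneous linear equations over $\mathcal H$. Hence it contains a nontrivial combination of these derivations, and this combination does not vanish on $\mathcal F$, a contradiction.

*Step 3: growth.* Let $f:=1/\tilde\delta\in\mathcal F$, so that $f\to\infty$, and put $\Lambda_j:=\log_j(1/\varepsilon)$. If $\log f/\Lambda_{N+1}$ has a positive or infinite limit, then $\tilde\delta\le\Lambda_N^{-\alpha}$ for some $\alpha>0$ and we are done. Suppose that the limit is zero. Define elements of $\mathcal F$ by
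$$f_0:=1/\varepsilon,\qquad f_{j+1}:=\frac{\partial f_j/f_j}{\partial f/f}.$$
We claim that $f_j>0$ and $\log f_j\sim\Lambda_{j+1}$ for $0\le j\le N$.

This is clear for $j=0$. Assume it for some $j<N$, and write $\Lambda=\Lambda_{j+1}$. For each $\alpha>0$ we have $\log f=o(\Lambda^\alpha)$ and $\Lambda^{-\alpha}=o(\log f)$. Quotients of derivatives have limits by (F1). So l'Hôpital's rule gives
$$\frac{\partial f_j}{f_j}\sim\partial\Lambda,\qquad\frac{\partial f/f}{\Lambda^{\alpha-1}\partial\Lambda}\to0,\qquad\frac{\Lambda^{-\alpha-1}\partial\Lambda}{\partial f/f}\to0.$$
Hence $\Lambda^{1-\alpha}\le f_{j+1}\le\Lambda^{1+\alpha}$ for small $\varepsilon$, which proves the claim.

The logarithms of $f_0,\dots,f_N,f$ all tend to infinity, each more slowly than any positive multiple of the preceding one. No nontrivial power product of these $N+2$ germs has a finite positive limit. By (F3) they are independent, contrary to Step 2. □

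### 3.2. Convex lower level problems

Convexity does not remove the logarithms from the support functions, so the Łojasiewicz inequality does not apply directly. We use the truncation method of [12].

The field $\mathbb T$ of logarithmic-exponential series is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$ [12]. Thus definable sets and functions extend to $\mathbb T$, and first order statements about them remain true. The elements of $\mathbb T$ are formal real linear combinations of ordered monomials, and $\mathbb T$ is closed under truncation. Restricted analytic functions act through their Taylor series. The logarithm of a monomial involves only monomials larger than $1$.

Fix a monomial $\tau<1$. Call $f\in\mathbb T$ *flat* if $|f|\le\tau^n$ for all $n\in\mathbb N$. Let $K\subset\mathbb T$ consist of the series in which each monomial lies between $\tau^n$ and $\tau^{-n}$ for some $n$. Zero is the only flat element of $K$. By truncation, each bounded $f\in\mathbb T$ differs by a flat element from a unique $\bar f\in K$.

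The set $K$ is a field, closed under roots of positive elements and under restricted analytic functions. Subanalytic functions are piecewise compositions of these operations [11], so they map tuples from $K$ into $K$. The field $K$ is also closed under logarithms of positive elements: if $\tau^n\le\mathfrak m\le\tau^{-n}$, then all monomials of $\log\mathfrak m$ lie between $1$ and $1/\tau$. Therefore
$$\text{constructible functions map tuples from }K\text{ into }K.\tag{3.6}$$

**Lemma 3.4.** *If $z\in\mathcal R$ over $\mathbb T$, then $\bar z\in\mathcal R$. The same holds for $R$.*

*Proof.* Since $R$ is a projection of $\mathcal R$, it suffices to treat $\mathcal R$.

We first work over $\mathbb R$. Write $\mathcal R=\int_0^T\Gamma(t)\,dt$, where $\Gamma$ is a bounded subanalytic multifunction with compact convex values. As in [22], we use iterated faces. For a tuple of vectors $q=(q_1,\dots,q_j)$, let $C_q$ be the face of $\mathcal R$ obtained by maximizing $q_1$, then $q_2$, and so on. Define $\Gamma_q(t)$ in the same way. Then $C_q=\int_0^T\Gamma_q(t)\,dt$. Its support function $h_q(p)$ is constructible in $(q,p)$ and uniformly Lipschitz in $p$.

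We claim that there are a constant $c$ and a subanalytic function $\theta(q,p,r)>0$, defined for $r>0$, such that
$$z'\in C_q,\quad h_q(p)-p\cdot z'\le\theta(q,p,r)\quad\Longrightarrow\quad\operatorname{dist}(z',C_{(q,p)})\le cr.\tag{3.7}$$

Call $\max_{\omega'\in\Gamma_q(t)}p\cdot(\omega'-\omega)$ the *loss* of $\omega\in\Gamma_q(t)$. Let $\rho(q,p,r,t)$ be the least loss of a point at distance at least $r$ from $\Gamma_{(q,p)}(t)$, and put $\rho=1$ if there is no such point. This function is subanalytic, and it is positive by compactness.

The set $J_\eta:=\{t\mid\rho<\eta\}$ consists of a uniformly bounded number of intervals. So its measure is subanalytic in $(q,p,r,\eta)$, and it tends to zero with $\eta$. Select a subanalytic $\eta(q,p,r)>0$ for which this measure is at most $r$, and set $\theta:=r\eta$.

Let $z'=\int_0^T\omega(t)\,dt$, with $\omega(t)\in\Gamma_q(t)$, satisfy the premise of (3.7). The loss of $\omega(t)$ is below $\eta$ outside a set of measure at most $r$. Hence $\omega(t)$ is within distance $r$ of $\Gamma_{(q,p)}(t)$ outside a set of measure at most $2r$. Projecting $\omega(t)$ onto $\Gamma_{(q,p)}(t)$ proves (3.7).

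Now we work over $\mathbb T$. Consider an orthonormal tuple $q$ with entries in $K$ and with two properties: $\operatorname{dist}(\bar z,C_q)$ is flat, and $q_i\cdot\bar z=q_i\cdot z'$ for all $i$ and all $z'\in C_q$. The empty tuple has these properties.

Suppose that $\bar z\notin C_q$. Let $z'$ be its projection onto $C_q$, and put $p:=(\bar z-z')/|\bar z-z'|$. Then $p$ is orthogonal to all $q_i$, and $h_q(p)=p\cdot z'$. The numbers
$$|\bar p|^2-1,\qquad q_i\cdot\bar p,\qquad h_q(\bar p)-\bar p\cdot\bar z$$
are flat and lie in $K$ by (3.6), so they vanish. The number $h_q(\bar p)-\bar p\cdot z'$ is also flat. It is therefore smaller than the positive element $\theta(q,\bar p,\tau^n)$ of $K$, for every $n$. By (3.7), $\operatorname{dist}(\bar z,C_{(q,\bar p)})$ is flat.

Thus $(q,\bar p)$ is a longer orthonormal tuple with the same two properties. This can happen at most $n_x+n_y$ times, so $\bar z\in C_q\subset\mathcal R$ for some $q$. □

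**Theorem 3.5.** *Let $(H_1)$–$(H_3)$ hold, let $\varphi$ be convex, and let $\psi(\cdot,y)$ be affine for each $y$. Then there are $\mu,\alpha>0$ such that $\Phi+\mu G^\alpha\ge\Phi^*$ on $Z$.*

*Proof.* Suppose not. By (F1), for each $n$ we then have $\delta(\varepsilon)>\varepsilon^{1/n}$ for all small $\varepsilon$. Hence the definable function
$$s\mapsto\min\{G(z)\mid z\in Z,\ \Phi(z)\le\Phi^*-s\}$$
is at most $s^n$ for small $s>0$. Evaluating it at $\tau$, we obtain $z=(x,y)\in Z$ over $\mathbb T$ such that $\Phi(z)\le\Phi^*-\tau$ and $G(z)$ is flat.

Choose bounded $x'$ and $\sigma$ satisfying (1.2) for this $y$. With $h$ the support function of $R$, we have
$$\psi(x,y)=\psi(x',y)=0,\qquad p=-\nabla\varphi(x')-\nabla_x\psi(x',y)^\top\sigma,\qquad h(p)=p\cdot x',$$
and $\varphi(x)-\varphi(x')$ is flat. All functions occurring here are Lipschitz and constructible on bounded boxes. By (3.6), the truncated variables satisfy the same equations, and $\varphi(\bar x)=\varphi(\bar x')$.

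By Lemma 3.4, $\bar z\in Z$ and $\bar x'\in R$. Hence $\bar p\in N_R(\bar x')$, so $\bar x'$ minimizes the convex function $\varphi+\bar\sigma^\top\psi(\cdot,\bar y)$ on $R$. It follows that $\varphi(\bar x')=\mathcal V(\bar y)$ and $G(\bar z)=0$. But $\Phi(\bar z)\le\Phi^*-\tau/2$, which contradicts the definition of $\Phi^*$. □

## 4. Application to a Pursuer-Evader problem

The players in [23, Section 4] are planar point masses whose accelerations lie in squares. We keep their differential equations and show that a logarithm can appear when the pursuer's square is replaced by a disc. The costs and the terminal constraint are chosen for this purpose and differ from those in [23].

Let $T=2$, and let both players start at rest, the pursuer at the origin. The dynamics are
$$\dot x^P=v^P,\quad\dot v^P=u^P,\quad|u^P|\le1,\qquad\dot x^E=v^E,\quad\dot v^E=u^E\in[-\tfrac1{24},\tfrac1{24}]^2.$$
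Write $(\xi,s,\eta)$ for the terminal values of $(x_1^P,v_1^P,v_2^P)$, and set
$$Q:=\xi+1-s-\tfrac14s^2-s\eta^2,\qquad\varphi:=\xi^2Q,\qquad\psi:=s-v_1^E,\qquad\Phi:=\xi^2-v_1^E.$$

**Proposition 4.1.** *This problem satisfies $(H_1)$–$(H_3)$. The zero controls form a global solution, and for small $\varepsilon>0$,*
$$\delta(\varepsilon)\ge\frac1{2\log(1+8/\varepsilon)}.$$
*If the disc is replaced by $[-1,1]^2$, then $\delta(\varepsilon)=O(\varepsilon^\alpha)$ for some $\alpha>0$.*

*Proof.* On $Z$ we have $|s|\le\frac1{12}$, while an abnormal multiplier would force $|s|=2$. So $(H_3)$ holds for both control sets. Every evader control admits an optimal response, so both problems are feasible. With the square the problem is of type $0$, and Theorem 3.3 gives the last assertion.

For the disc, put $t_0:=1-s/2$. From $\xi=\int_0^2(2-t)u_1^P\,dt$ and $s=\int_0^2u_1^P\,dt$ we obtain
$$Q=\int_0^2\big(|t-t_0|-(t-t_0)u_1^P\big)\,dt-s\eta^2.\tag{4.1}$$
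For $s=0$ this gives $\varphi\ge0$. Hence the zero controls are feasible, with $\Phi=0$. For $s\le0$ we always have $\Phi\ge0$.

Let $s>0$, and let $u^*$ be optimal in Lemma 2.1 for the parameter $2s$. Define
$$u^P(t_0\pm t/2):=(\mp u_1^*(t),\,u_2^*(t))\qquad(0<t\le1),$$
and $u^P(t):=(\operatorname{sign}(t-t_0),0)$ at all other times. This control has $v_1^P(2)=s$, and (4.1) gives $Q=-E(2s)/2<0$.

Since $|\eta|\le2$, the inequality $Q<0$ implies $\xi<-1+5s+s^2/4<-\frac12$. Hence $\mathcal V<0$. Every lower level solution therefore has $Q<0$ and $\Phi>\frac14-\frac1{12}$. This proves $\Phi^*=0$.

We now bound (4.1) from below as in Lemma 2.1. The function $\sqrt{t^2+d^2}-|t|$ decreases in $|t|$, so its integral over any interval of length $2$ is at most $2\beta(d)$. Thus
$$Q\ge\min_{d\ge0}\Big\{\frac{d^2}{4s}-2\beta(d)\Big\}=-2E(2s).$$
As $|\xi|\le2$, we get $\mathcal V\ge-8E(2s)$.

The controls $u^P(t)=(s(\frac32t-1),0)$ and $u^E=(s/2,0)$ give $\psi=0$ and $\xi=0$. So $\Phi=-s$ and $G\le8E(2s)$. The choice $s=\frac12L(\varepsilon/8)$ completes the proof. □

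## 5. Conclusions and Outlook

Under the standing assumptions of [23], partial calmness has no automatically valid Hölder substitute, even for linear dynamics, polynomial data and a normal lower level. No fixed number of logarithms suffices either. Under $(H_1)$–$(H_3)$, the worst-case number needed at global solutions is of order $n_xn_y$ for $n_x\ge5$. Logarithms can occur only if the lower level is nonconvex and one of the control sets is not a polytope.

We have not determined the exact worst case. For type $k$ it lies between $kn_y$ and $k(n_y+1)$. The upper bounds also give no explicit exponent $\alpha$, and they do not cover nonlinear dynamics, nonlinear running costs or state constraints.

## References

[1] A. Agrachev, B. Bonnard, M. Chyba and I. Kupka, *Sub-Riemannian sphere in Martinet flat case*, ESAIM Control Optim. Calc. Var. **2** (1997), 377–448.

[2] P. W. Anderson, *Random-phase approximation in the theory of superconductivity*, Phys. Rev. **112** (1958), 1900–1916.

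[3] J. Ax, *On Schanuel's conjectures*, Ann. of Math. **93** (1971), 252–268.

[4] J. Bardeen, L. N. Cooper and J. R. Schrieffer, *Theory of superconductivity*, Phys. Rev. **108** (1957), 1175–1204.

[5] Y. Beck, D. Bienstock, M. Schmidt and J. Thürauf, *On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level*, arXiv:2202.01033.

[6] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] R. Cluckers and D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J. **156** (2011), 311–348.

[9] G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math. **44** (2000), 884–888.

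[10] L. van den Dries, *T-convexity and tame extensions II*, J. Symbolic Logic **62** (1997), 14–34.

[11] L. van den Dries, A. Macintyre and D. Marker, *The elementary theory of restricted analytic fields with exponentiation*, Ann. of Math. **140** (1994), 183–205.

[12] L. van den Dries, A. Macintyre and D. Marker, *Logarithmic-exponential power series*, J. London Math. Soc. **56** (1997), 417–434.

[13] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[14] L. Fejér, *Über Interpolation*, Nachr. Ges. Wiss. Göttingen Math.-Phys. Kl. (1916), 66–91.

[15] A. Fornasiero and E. Kaplan, *Generic derivations on o-minimal structures*, J. Math. Log. **21** (2021), 2150007.

[16] R. Henrion and T. Surowiec, *On calmness conditions in convex bilevel programming*, Appl. Anal. **90** (2011), 951–970.

[17] S. B. Lindstrom, B. F. Lourenço and T. K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Program. **200** (2023), 229–278.

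[18] S. Łojasiewicz Jr. and H. J. Sussmann, *Some examples of reachable sets and optimal cost functions that fail to be subanalytic*, SIAM J. Control Optim. **23** (1985), 584–598.

[19] Z.-Q. Luo, J.-S. Pang, D. Ralph and S.-Q. Wu, *Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints*, Math. Program. **75** (1996), 19–76.

[20] P. Mehlitz, L. I. Minchenko and A. B. Zemkoho, *A note on partial calmness for bilevel optimization problems with linearly structured lower level*, arXiv:2003.06138.

[21] P. Mehlitz and G. Wachsmuth, *Bilevel optimal control: existence results and stationarity conditions*, arXiv:1906.08026.

[22] C. Olech, *Extremal solutions of a control system*, J. Differential Equations **2** (1966), 74–101.

[23] K. Palagachev and M. Gerdts, *Necessary conditions for a class of bilevel optimal control problems exploiting the value function*, Pure Appl. Funct. Anal. **1** (2016), 505–524.

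[24] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[25] M. Rosenlicht, *The rank of a Hardy field*, Trans. Amer. Math. Soc. **280** (1983), 659–671.

[26] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization **33** (1995), 9–27.
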